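# A SHORT PROOF OF THE NEAR OPTIMALITY OF LINEAR PREDICTION IN SMALL SUBMODELS OF HIGH-DIMENSIONAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

We revisit the prediction of a response $y=\vartheta+\theta'z+\epsilon$ from $p$ linear combinations $x=M'z$ of the $d$ regressors in $z$. Steinberger and Leeb (2019) showed that, for most design distributions and uniformly in $\theta$, the best linear predictor is almost as accurate as the Bayes predictor if $p/\log d$ is small. We give a short and self-contained proof of their theorem. It consists of Plancherel's identity, a Taylor bound for univariate characteristic functions, and one Gaussian average. The argument needs four moments instead of twelve or twenty, and it replaces the powers of $p/\log d$ in the risk bounds by $d^{-1/(18p)}$. We also recover their theorem on the least-squares predictor.

*MSC2020 subject classifications.* Primary 62H99; secondary 62J05, 60E10.

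*Key words and phrases.* Bayes predictor, best linear predictor, characteristic function, random projection, subset regression.

## 1. Introduction

When regressors are dropped from a linear model with non-Gaussian design, the regression of the response on the remaining ones is usually no longer linear. Steinberger and Leeb (2019), henceforth SL, proved that little predictive accuracy is lost by ignoring this nonlinearity if few regressors are kept out of very many. The purpose of this paper is to derive their result by a direct calculation.

We prove the main theorem of SL (their Theorem 3.1) for both unconditional and conditional risks, with the same uniformity and under weaker assumptions. The equivariance statement in that theorem is obtained with a missing transpose restored; see Remark 5.1. The proof rests on three short lemmas and uses only textbook facts. A fourth lemma yields the companion result for estimated coefficients (their Theorem 3.4).

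The original proof, which is the only one we know of, invokes the main theorem of Steinberger and Leeb (2018). That theorem extends work of Hall and Li (1993) and Leeb (2013). The method of these papers involves a change of measure, dependent copies of the design vector, moments of Gram matrices, and the trace of the fourth power of a conditional moment matrix. None of this is needed here. Steinberger and Leeb (2018) anticipated that independence and a different method might give better bounds. From SL we retain the linear algebra that reduces the problem to two conditional moments. Studying regression functions through characteristic functions is classical; see Kagan, Linnik and Rao (1973). Our averaging step adapts a device from Klartag and Sodin (2012), Lemma 3.5; see also Reeves (2016) for related $L^2$ computations with noisy Gaussian projections. For the least-squares predictor we follow the approach of Koltchinskii and Mendelson (2015) to smallest eigenvalues.

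Section 2 fixes the setting, and Section 3 states the results and compares them with those of SL. Section 4 sets up the proof and explains why it is short. Section 5 contains two further remarks, and the Appendix contains the proofs.

## 2. Overview

We work with the model
$$
y=\vartheta+\theta'z+\epsilon,\qquad z=\mu+\Sigma^{1/2}R\tilde z,\qquad x=M'z. \tag{1}
$$
Here $\vartheta\in\mathbb R$ and $\theta,\mu\in\mathbb R^d$ are arbitrary, $\Sigma$ is symmetric and positive definite, and $M$ is a $d\times p$ matrix of rank $p$, with $1\le p<d$. The matrix $R$ lies in the orthogonal group $\mathcal O_d$, whose Haar probability measure is $\nu_d$. The error $\epsilon$ is centered, square integrable and independent of $\tilde z$.

For $D,E\ge1$, we write $f_{\tilde z}\in\mathcal F_{d,k}(D,E)$ if the components of $\tilde z$ are independent and each has mean zero, variance one, a density bounded by $D$, and absolute moments up to order $k$ bounded by $E$. These classes decrease in $k$.

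Let $\alpha+\beta'x$ be the best linear predictor of $y$. Its conditional risk and that of the Bayes predictor are
$$
\mathcal R_L(x)=\mathbb E[(y-\alpha-\beta'x)^2\mid x],\qquad
\mathcal R_N(x)=\mathbb E[(y-\mathbb E[y\mid x])^2\mid x].
$$
Their expectations are denoted by $\mathcal R_L$ and $\mathcal R_N$. In ratios of risks, $0/0$ is read as $1$.

The goal is to show that $\mathcal R_N/\mathcal R_L$ and $\mathcal R_N(x)/\mathcal R_L(x)$ are near one for all $R$ in a large set that does not depend on $\theta$. Our bounds are expressed through
$$
\delta:=d^{-1/(18p)}.
$$
Since $e^{-s}\le\min\{1,1/s\}$ for $s>0$, we have
$$
\delta\le\min\Big\{1,\frac{18p}{\log d}\Big\}\le\Big(\frac{18p}{\log d}\Big)^{5/6}. \tag{2}
$$

## 3. Main results

**Theorem 3.1.** *For all $M$ and $\Sigma$ as in (1) and all $f_{\tilde z}\in\mathcal F_{d,4}(D,E)$, there is a Borel set $\mathbb U=\mathbb U(M,\Sigma,f_{\tilde z})\subseteq\mathcal O_d$ with*
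$$
\nu_d(\mathbb U^c)\le E^4(100D)^{9p}d^{-1/6} \tag{3}
$$
*that has the following properties.*

(i) *For every $R\in\mathbb U$, all $\vartheta,\theta,\mu$ and every error distribution,*
$$
1-\frac{\mathcal R_N}{\mathcal R_L}\le4\sqrt E\,\delta .
$$

(ii) *For the same parameters and every $t>0$,*
$$
\mathbb P\Big(1-\frac{\mathcal R_N(x)}{\mathcal R_L(x)}>t\Big)\le\sqrt2\,d^{-1/12}t^{-1/2}+3\delta .
$$

(iii) *Let $M_0$ consist of the first $p$ columns of $I_d$. If $R_0\in\mathcal O_d$ is such that $R_0M_0$ and $\Sigma^{1/2}M$ have the same column span, then $\mathbb U(M,\Sigma,f_{\tilde z})=R_0\mathbb U(M_0,I_d,f_{\tilde z})$. Moreover, the definition of $\mathbb U$ extends to rotated densities, and $\mathbb U(M,\Sigma,f_{Q\tilde z})=\mathbb U(M,\Sigma,f_{\tilde z})Q'$ for all $Q\in\mathcal O_d$.*

**Remark 3.2** (Theorem 3.1 of SL). For the class $\mathcal F_{d,12}(D,E)$, SL bound the left side in (i) by $K_1(p/\log d)^{5/6}$ on a set $\mathbb U$. For $\mathcal F_{d,20}(D,E)$, they bound the left side in (ii) by $\sqrt2\,d^{-1/12}t^{-1/2}+K_2\,p/\log d$ on a set $\mathbb V$. Their sets satisfy
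$$
\nu_d(\mathbb U^c)\le L_1d^{-\frac1{12}(1-c_1p/\log d)},\qquad
\nu_d(\mathbb V^c)\le L_2d^{-\frac1{20}(1-c_2p/\log d)}.
$$
The constant $K_1$ may depend on $(D,E)$, the constants $K_2,c_1,c_2$ only on $D$, and $L_1,L_2$ only on $E$. By (2), and because $d^{p/\log d}=e^p$, all these bounds follow from Theorem 3.1 with $\mathbb V=\mathbb U$ and
$$
K_1=45\sqrt E,\quad K_2=54,\quad L_1=L_2=E^4,\quad c_1=108\log(100D),\quad c_2=180\log(100D).
$$

Now let $(X,Y)$ consist of $n$ independent copies of $(x,y)$, independent of the variables in (1). Let $\hat\alpha_n$ and $\hat\beta_n$ be the least-squares estimators computed from this sample. We write $\mathcal R_{\rm OLS}(X,Y)$ and $\mathcal R_{\rm OLS}(X,Y,x)$ for the conditional means of $(y-\hat\alpha_n-\hat\beta_n'x)^2$ given the indicated variables.

**Theorem 3.3.** *In the setting of Theorem 3.1, let $R\in\mathbb U$, $n>p$ and $t>0$. With an absolute constant $C$, the following bounds hold for all $\vartheta,\theta,\mu$ and every error distribution:*

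(i)
$$
\mathbb P\Big(1-\frac{\mathcal R_N}{\mathcal R_{\rm OLS}(X,Y)}>t\Big)\le CE^{3/2}\sqrt{\frac p{nt}}+\frac{8\sqrt E\,\delta}{t};
$$

(ii)
$$
\mathbb P\Big(1-\frac{\mathcal R_N(x)}{\mathcal R_{\rm OLS}(X,Y,x)}>t\Big)\le CE^{3/2}\sqrt{\frac p{nt}}+\frac{7\delta}{\sqrt t}.
$$

**Remark 3.4** (Theorem 3.4 of SL). For $n>L_0p$, SL bound these two probabilities by $L_3(t)(p/n)^{1/3}+(2K_1/t)(p/\log d)^{5/6}$ and $L_4(t)(p/n)^{1/3}+K_3(t)\,p/\log d$, respectively. Their bounds follow with $K_1$ as above, $L_0=1$, $L_3(t)=L_4(t)=CE^{3/2}t^{-1/2}$ and $K_3(t)=126\,t^{-1/2}$.

## 4. Outline of proof

We begin with the reduction used by SL. Put
$$
Z=\tilde z,\qquad N=\Sigma^{1/2}M(M'\Sigma M)^{-1/2},\qquad B=R'N,\qquad W=B'Z.
$$
Then $B'B=I_p$, and $W=(M'\Sigma M)^{-1/2}(x-M'\mu)$ is an invertible affine function of $x$. The residual of the best linear predictor is
$$
\xi:=y-\alpha-\beta'x=w'Z+\epsilon,\qquad w=(I_d-BB')R'\Sigma^{1/2}\theta .
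$$
Its variance is $\sigma^2:=\mathcal R_L=\|w\|^2+\operatorname{Var}(\epsilon)$. If $\sigma=0$, all risks in Section 3 vanish and the risk bounds are trivial. So assume $\sigma>0$, and write $w=\sigma\lambda v$, where $0\le\lambda\le1$ and $v$ is a unit vector with $B'v=0$.

Let $H_1(s)=s$ and $H_2(s)=s^2-1$, and set
$$
m:=\frac{\mathbb E[\xi\mid x]}{\sigma}=\lambda\,\mathbb E[H_1(v'Z)\mid W],\qquad
q:=\frac{\mathcal R_L(x)}{\sigma^2}=1+\lambda^2\,\mathbb E[H_2(v'Z)\mid W]. \tag{4}
$$
Since $\mathcal R_N(x)=\operatorname{Var}(\xi\mid x)=\sigma^2(q-m^2)$, we have
$$
1-\frac{\mathcal R_N}{\mathcal R_L}=\mathbb E m^2,\qquad
1-\frac{\mathcal R_N(x)}{\mathcal R_L(x)}=\frac{m^2}q\quad\text{on }\{q>0\}. \tag{5}
$$

It remains to show that the two conditional means in (4) are small. We control them through Fourier transforms. For $u\in\mathbb R^d$, define
$$
\psi(u)=\max_{k=1,2}\ \max_{\|v\|=1,\ v'u=0}\big|\mathbb E[H_k(v'Z)e^{iu'Z}]\big|,
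\qquad J(B)=\int_{\mathbb R^p}\psi(B\omega)^2\,d\omega .
$$
The set in Theorem 3.1 is
$$
\mathbb U=\{R\in\mathcal O_d: J(R'N)\le d^{-1/3}\}. \tag{6}
$$
This definition makes sense for every square integrable $Z$. By compactness of the unit sphere, $\psi$ is upper semicontinuous, so $J$ and $\mathbb U$ are Borel.

The proof has three steps.

1. If $J(B)$ is small, then so are both conditional means, by Plancherel's identity (Lemma A.1).
2. If $v'u=0$, then $v'Z=\sum_jv_j(Z_j-iu_j)$. This shift removes the leading Taylor term in each coordinate, and it bounds $\psi(u)$ in terms of $\|u\|_4=(\sum_ju_j^4)^{1/4}$ and a product of characteristic functions (Lemma A.2).
3. When $J(R'N)$ is averaged over $R$, the uniform direction may be replaced by a Gaussian vector. Then $\|u\|_4^2$ supplies a factor $d^{-1/2}$, and the mean of the product factorizes and supplies integrability (Lemma A.3).

**Remark 4.1** (Where the savings come from). SL pass through the spectral norm of a conditional moment matrix, which places a supremum over $v$ inside the probability. The theorem only needs that supremum outside. We may therefore fix $v$, take Fourier transforms, and then maximize over $v$ at each frequency, where the Cauchy–Schwarz inequality suffices. Also, we never divide by the density of $W$ or by a characteristic function. Hence no normal approximation is required, and one estimate covers all frequencies.

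## 5. Additional remarks

**Remark 5.1.** In Theorem 3.1(iii) of SL, the last identity is printed with $Q$ in place of $Q'$. Their construction, like ours, gives $Q'$, and the transpose cannot be omitted. To see this, let the components of $\tilde z$ be uniform, and put $P=\operatorname{diag}(-1,1,\dots,1)$. Then $f_{QP\tilde z}=f_{Q\tilde z}$, so the printed identity would give $\mathbb UQPQ'=\mathbb U$ for all $Q$. The reflections $QPQ'$ generate $\mathcal O_d$. For $p=1$ and large $d$, the set $\mathbb U$ is nonempty and would thus equal $\mathcal O_d$. This contradicts part (i), because the example in Section 5 of SL, placed in the first two coordinates, has a risk ratio below one that does not depend on $d$.

**Remark 5.2.** We bypass the theorem of Steinberger and Leeb (2018) and do not reprove it. That result controls norms of conditional moments and allows some dependence among the components of $\tilde z$. Neither feature is part of the theorems of SL. Like SL, we need $p/\log d$ to be small for the bounds to be informative. The numerical constants have not been optimized.

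## APPENDIX: PROOFS FOR SECTION 3

We keep the notation of Section 4 and assume $f_{\tilde z}\in\mathcal F_{d,4}(D,E)$. For every unit vector $v$,
$$
\mathbb E(v'Z)^4=3+\sum_jv_j^4(\mathbb EZ_j^4-3)\le3E. \tag{7}
$$
For every random variable $U$ with finite fourth moment, Hölder's inequality gives
$$
\mathbb EU^2\le(\mathbb E|U|)^{2/3}(\mathbb EU^4)^{1/3}. \tag{8}
$$
Finally, the volume $V(r)$ of a ball of radius $r$ in $\mathbb R^p$ satisfies
$$
V(r)\le\int_{\mathbb R^p} e^{\frac p2(1-\|\omega\|^2/r^2)}\,d\omega=\Big(\frac{2\pi er^2}p\Big)^{p/2}\le\Big(\frac{2\pi r}{\sqrt p}\Big)^p. \tag{9}
$$

### A.1. Auxiliary results

As in Steinberger and Leeb (2018), we first restrict $W$ to a ball.

**Lemma A.1.** *Suppose that $J(B)\le d^{-1/3}$, and let $A=\{\|W\|^2\le p\,d^{1/(3p)}\}$. Then $\mathbb P(A^c)\le d^{-1/(3p)}$, and every unit vector $v$ with $B'v=0$ satisfies*
$$
\mathbb E\big[\,|\mathbb E[H_k(v'Z)\mid W]|\,\mathbf 1_A\big]\le d^{-1/12},\qquad k=1,2.
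$$

*Proof.* The first claim is Markov's inequality, since $\mathbb E\|W\|^2=p$.

Let $h$ be the product of the function $\mathbb E[H_k(v'Z)\mid W=\cdot\,]$ and the density of $W$. It is integrable, with Fourier transform
$$
\hat h(\omega)=\mathbb E[H_k(v'Z)e^{i(B\omega)'Z}].
$$
Because $v'B\omega=0$, we have $|\hat h(\omega)|\le\psi(B\omega)$. Thus $\hat h$ is square integrable, hence so is $h$, and Plancherel's identity gives $\int h^2\le(2\pi)^{-p}d^{-1/3}$.

The expectation in question is the integral of $|h|$ over a ball whose volume is at most $(2\pi)^pd^{1/6}$, by (9). By the Cauchy–Schwarz inequality, it is at most $(d^{1/6}d^{-1/3})^{1/2}=d^{-1/12}$. ∎

**Lemma A.2.** *Let $\varphi_j$ be the characteristic function of $Z_j$, and put $\Pi(u)=\max_{j\ne k}\prod_{l\ne j,k}|\varphi_l(u_l)|$. For all $u\in\mathbb R^d$,*
$$
\psi(u)\le9E^2\max\{\|u\|_4,\|u\|_4^4\}\,\Pi(u).
$$

*Proof.* Write $e_j=e^{iu_jZ_j}$. Since $\mathbb EZ_j=0$ and $\mathbb EZ_j^2=1$,
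$$
\begin{aligned}
a_j&:=\mathbb E[(Z_j-iu_j)e_j]=\mathbb E[Z_j(e_j-1-iu_jZ_j)]-iu_j\mathbb E[e_j-1],\\
b_j&:=\mathbb E[((Z_j-iu_j)^2-1)e_j]=\mathbb E[(Z_j^2-1)(e_j-1)]-2iu_j\mathbb E[Z_je_j]-u_j^2\,\mathbb Ee_j .
\end{aligned}
$$
The inequalities $|e^{is}-1|\le|s|$ and $|e^{is}-1-is|\le s^2/2$ now give
$$
|a_j|\le2Eu_j^2,\qquad |b_j|\le4E|u_j|+u_j^2 .
$$

Let $v$ be a unit vector with $v'u=0$. Then $v'Z=\sum_jv_j(Z_j-iu_j)$, and independence yields
$$
\begin{aligned}
\mathbb E[H_1(v'Z)e^{iu'Z}]&=\sum_jv_ja_j\prod_{l\ne j}\varphi_l(u_l),\\
\mathbb E[H_2(v'Z)e^{iu'Z}]&=\sum_{j\ne k}v_jv_ka_ja_k\prod_{l\ne j,k}\varphi_l(u_l)+\sum_jv_j^2b_j\prod_{l\ne j}\varphi_l(u_l).
\end{aligned}
$$
Each product has modulus at most $\Pi(u)$. With $s=\|u\|_4$, we have $\sum_j|v_ja_j|\le2Es^2$ by the Cauchy–Schwarz inequality, and $\sum_jv_j^2|b_j|\le4Es+s^2$. The two expectations are therefore bounded in modulus by $2Es^2\,\Pi(u)$ and $(4E^2s^4+4Es+s^2)\,\Pi(u)$. Both bounds are at most $9E^2\max\{s,s^4\}\,\Pi(u)$. ∎

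**Lemma A.3.** *If $d\ge80p$ and $R$ has distribution $\nu_d$, then*
$$
\mathbb EJ(R'N)\le E^4(100D)^{9p}d^{-1/2}.
$$

*Proof.* Let $g$ be a centered Gaussian vector with covariance matrix $I_d/d$. Then $R'N\omega$ is distributed as $\|\omega\|g/\|g\|$, and $g/\|g\|$ is independent of $\|g\|$. Rescaling $\omega$ by $\|g\|$ gives
$$
\int_{\mathbb R^p}\mathbb E\psi(\|\omega\|g)^2\,d\omega=\mathbb E\|g\|^{-p}\cdot\mathbb EJ(R'N)\ge\mathbb EJ(R'N), \tag{10}
$$
where we used Jensen's inequality and $\mathbb E\|g\|^2=1$. We fix $r\ge0$ and average the two factors in Lemma A.2 at $u=rg$.

For the first factor, $\mathbb E\|g\|_4^4=3/d$. By convexity and $d\ge80$, also $\mathbb E\|g\|_4^{16}\le d^4\,\mathbb Eg_1^{16}=15!!/d^4\le4/d$. Hence
$$
\mathbb E\max\{\|rg\|_4,\|rg\|_4^4\}^4\le7\max\{1,r\}^{16}/d. \tag{11}
$$

For the second factor, let $\Delta$ be the difference of two independent copies of $Z_j$. It has characteristic function $|\varphi_j|^2$ and a density bounded by $D$. In particular, $2D|\Delta|$ is stochastically at least as large as a uniform variable on $[0,1]$. With $c=r^2/(12D^2d)$, it follows that
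$$
\mathbb E|\varphi_j(rg_j)|^2=\mathbb Ee^{-r^2\Delta^2/(2d)}\le\int_0^1e^{-3cs^2/2}\,ds\le\int_0^1\frac{ds}{(1+cs^2)^{3/2}}=(1+c)^{-1/2}.
$$
Split $\{1,\dots,d\}$ into three blocks $I_1,I_2,I_3$, each of size at least $d/4$. Any two indices miss one of the blocks, so
$$
\Pi(u)^4\le\Pi(u)^2\le\sum_{k=1}^3\prod_{j\in I_k}|\varphi_j(u_j)|^2 .
$$
Since the $g_j$ are independent, we obtain
$$
\mathbb E\,\Pi(rg)^4\le3(1+c)^{-d/8}. \tag{12}
$$

Lemma A.2, (11), (12) and the Cauchy–Schwarz inequality give
$$
\mathbb E\psi(rg)^2\le400E^4d^{-1/2}\max\{1,r\}^8(1+c)^{-d/16}.
$$
To integrate this bound, put $\rho=31D\sqrt p$. Bernoulli's inequality shows that $(1+c)^{d/(80p)}\ge1+r^2/\rho^2$, and hence $(1+c)^{d/16}\ge\max\{1,r/\rho\}^{10p}$. As $\max\{1,r\}\le\rho\max\{1,r/\rho\}$ and $10p-8\ge2p$, we get
$$
\mathbb E\psi(rg)^2\le400E^4d^{-1/2}\rho^8\max\{1,r/\rho\}^{-2p}.
$$
In polar coordinates, $\int_{\mathbb R^p}\max\{1,\|\omega\|/\rho\}^{-2p}\,d\omega=2V(\rho)$. So (9) and (10) yield
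$$
\mathbb EJ(R'N)\le800p^4(2\pi)^p(31D)^{p+8}E^4d^{-1/2}.
$$
The claim follows from $p+8\le9p$ and $800p^4(2\pi)^p\le(1600\pi)^p\le3^{9p}$. ∎

The last lemma is needed only for Theorem 3.3. Put $\zeta=(1,W')'$, so that $\mathbb E\zeta\zeta'=I_{p+1}$ and $\mathbb E\zeta\xi=0$. Let $(\zeta_j,\xi_j)$, $1\le j\le n$, be the copies of $(\zeta,\xi)$ that correspond to the sample, and set
$$
S=\frac1n\sum_{j=1}^n\zeta_j\zeta_j',\qquad T=\frac1{n\sigma}\sum_{j=1}^n\zeta_j\xi_j,\qquad\eta=S^{-1}T.
$$
For $n>p$, the matrix $S$ is almost surely invertible because $W$ has a density. Least-squares predictions are unchanged by invertible affine maps of the regressors, so
$$
\hat\alpha_n+\hat\beta_n'x=\alpha+\beta'x+\sigma\,\eta'\zeta. \tag{13}
$$

**Lemma A.4.** *If $n>p$ and $0<s\le1$, then $\mathbb P(\|\eta\|>s)$ and $\mathbb P(|\eta'\zeta|>s)$ are both at most $C_0E^{3/2}s^{-1}\sqrt{p/n}$, where $C_0$ is an absolute constant.*

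*Proof.* Put $\kappa=12E$ and $\tau=\sqrt{(p+1)/n}$. For unit vectors $a\in\mathbb R^{p+1}$, (7) and Minkowski's inequality give $\mathbb E(a'\zeta)^4\le\kappa$. By (8), therefore, $\mathbb E|a'\zeta|\ge\kappa^{-1/2}$. Let
$$
\Gamma=\sup_{\|a\|=1}\Big|\frac1n\sum_j|a'\zeta_j|-\mathbb E|a'\zeta|\Big|,
$$
and let $\varepsilon_j$ be independent random signs, independent of the sample. The symmetrization and contraction inequalities [Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12] are the first and second steps in
$$
\mathbb E\Gamma\le2\,\mathbb E\sup_{\|a\|=1}\Big|\frac1n\sum_j\varepsilon_j|a'\zeta_j|\Big|
\le4\,\mathbb E\sup_{\|a\|=1}\Big|\frac1n\sum_j\varepsilon_ja'\zeta_j\Big|
=4\,\mathbb E\Big\|\frac1n\sum_j\varepsilon_j\zeta_j\Big\|\le4\tau .
$$
Thus the event $G=\{\Gamma\le\kappa^{-1/2}/2\}$ satisfies $\mathbb P(G^c)\le8\sqrt\kappa\,\tau$. On $G$, every unit vector $a$ has
$$
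(a'Sa)^{1/2}\ge\frac1n\sum_j|a'\zeta_j|\ge\frac{\kappa^{-1/2}}2,
$$
so that $\|\eta\|\le4\kappa\|T\|$.

Next, (7) and the Cauchy–Schwarz inequality give, for unit vectors $a$,
$$
\mathbb E[(a'\zeta)^2\xi^2]=\mathbb E[(a'\zeta)^2(w'Z)^2]+\operatorname{Var}(\epsilon)\le\kappa\sigma^2 .
$$
Hence $\mathbb E\|T\|^2\le\kappa\tau^2$. Since $\zeta$ is independent of the sample and $\mathbb E\zeta\zeta'=I_{p+1}$,
$$
\mathbb E[|\eta'\zeta|\mathbf 1_G]\le\mathbb E[\|\eta\|\mathbf 1_G]\le4\kappa^{3/2}\tau .
$$
By Markov's inequality, both probabilities are at most $8\sqrt\kappa\,\tau+4\kappa^{3/2}\tau/s\le12\kappa^{3/2}s^{-1}\sqrt{2p/n}$. ∎

### A.2. Proof of Theorems 3.1 and 3.3

*Proof of Theorem 3.1.* Define $\mathbb U$ by (6). If $d\ge80p$, then (3) follows from Lemma A.3 and Markov's inequality. If $d<80p$, its right side exceeds one.

Let $R\in\mathbb U$. By (4) and Lemma A.1,
$$
\mathbb E[|m|\mathbf 1_A]\le d^{-1/12},\qquad\mathbb E[|q-1|\mathbf 1_A]\le d^{-1/12},\qquad\mathbb P(A^c)\le d^{-1/(3p)}. \tag{14}
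$$
Moreover, $\mathbb Em^4\le3E$ by (7) and Jensen's inequality. Applying (8) to $m\mathbf 1_A$ and the Cauchy–Schwarz inequality on $A^c$, we find
$$
\mathbb Em^2\le(3E)^{1/3}d^{-1/18}+(3E)^{1/2}d^{-1/(6p)}\le4\sqrt E\,\delta .
$$
In view of (5), this is part (i).

By (14) and Markov's inequality, every $s>0$ satisfies
$$
\mathbb P(|m|>s\ \text{ or }\ q<1/2)\le\frac{d^{-1/12}}s+2d^{-1/12}+d^{-1/(3p)}\le\frac{d^{-1/12}}s+3\delta. \tag{15}
$$
Outside this event, $m^2/q\le2s^2$. Part (ii) follows from (5) with $s=\sqrt{t/2}$.

For part (iii), write $N=R_0M_0O$ with $O\in\mathcal O_p$. The substitution $\omega\mapsto O\omega$ shows that $J(R'N)=J((R_0'R)'M_0)$, which is the first identity. Replacing $Z$ by $QZ$ turns $\psi(u)$ into $\psi(Q'u)$, and hence $J(R'N)$ into $J((RQ)'N)$. This is the second identity. ∎

*Proof of Theorem 3.3.* Both probabilities vanish for $t\ge1$, so let $t<1$. By (13), $\mathcal R_{\rm OLS}(X,Y)=\sigma^2(1+\|\eta\|^2)$. Together with (5) and Theorem 3.1(i), this gives
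$$
1-\frac{\mathcal R_N}{\mathcal R_{\rm OLS}(X,Y)}=\frac{\mathbb Em^2+\|\eta\|^2}{1+\|\eta\|^2}\le4\sqrt E\,\delta+\|\eta\|^2 .
$$
If $4\sqrt E\,\delta>t/2$, the bound in part (i) exceeds one. Otherwise, part (i) follows from Lemma A.4 with $s=\sqrt{t/2}$.

Again by (13),
$$
\mathcal R_{\rm OLS}(X,Y,x)=\mathcal R_N(x)+\sigma^2(m-\eta'\zeta)^2 .
$$
Put $s=\sqrt t/4$, and suppose that $q\ge1/2$, $|m|\le s$ and $|\eta'\zeta|\le s$. Then $\mathcal R_N(x)=\sigma^2(q-m^2)\ge\sigma^2/4$ and $(m-\eta'\zeta)^2\le t/4$, so
$$
1-\frac{\mathcal R_N(x)}{\mathcal R_{\rm OLS}(X,Y,x)}\le t .
$$
By (15) and Lemma A.4, the probability that one of the three conditions fails is at most $7\delta/\sqrt t+4C_0E^{3/2}\sqrt{p/(nt)}$. Thus both parts hold with $C=4C_0$. ∎
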